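# Maximisation brackets integration in the imprecise Plackett–Luce model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Bayesian inference for rankings becomes much cheaper when posterior integrals are replaced by maximum a posteriori (MAP) estimates. For the Plackett–Luce model with independent Gamma priors, we control this replacement by inequalities valid for every dataset and any number of objects. The posterior mean of the strengths is at most the MAP estimate computed with all prior shapes increased by two. When the shapes exceed one, it is at least the ordinary MAP estimate. Under the same conditions, whole marginal posteriors lie between two profile posteriors in likelihood ratio order. For log-ratios of strengths and any shapes, maximising over an object instead of integrating it out changes the slope of the log-density by at most 1/4. All three constants are optimal. These results give deterministic bounds on lower and upper posterior expectations and probabilities. In contrast, deciding exact pairwise dominance over a general box of shapes is coNP-hard.

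**Keywords:** preference learning, Plackett–Luce model, robust Bayesian analysis, profile likelihood, imprecise probability.

## 1 Introduction

Rank data arise whenever competitors, products or algorithms are compared. They are commonly described by giving each object a positive strength, as in the Bradley–Terry model for pairs [4] and the Plackett–Luce (PL) model for longer rankings [14, 16].

Point estimates of the strengths are easy to obtain, by the algorithms of Hunter [11] and of Caron and Doucet [5]. Their sampling error has recently been studied on general comparison graphs [10, 21]; see [7] for a survey. Posterior means and probabilities are harder, and are usually simulated [5] or approximated by expectation propagation [9].

This difficulty grows when scarce data call for cautious inference. Adam *et al.* [1] work with cuts of the likelihood. Basu, Destercke and Quost [2] use a box of Gamma priors, and observe that the MAP iteration is monotone, so that it propagates intervals. They restrict themselves to MAP estimates for reasons of cost, and leave expected estimates for future work. This raises the question of what a maximum can guarantee about the posterior it replaces.

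The general comparison of integration with maximisation is classical [3, 20], and rests on the Laplace approximation. Recent work bounds the error of that approximation in high dimension [13, 17, 18]. Such bounds require the nuisance directions to be well determined, which fails when some objects have raced only once. The closest precedent in spirit for what follows is Darroch's theorem [6], by which the mode of a sum of independent Bernoulli variables is within one of its mean.

In this paper, we prove three results for the PL model with independent Gamma priors. The first two make no assumption on the data.

- **Strengths (Theorem 1).** Posterior means and marginal densities are bounded above by maximisations with shapes $a+2$. If all shapes exceed one, they are bounded below by maximisations with shapes $a$. These shifts do not depend on the dimension.
- **Ratios (Theorem 2).** With $p$ objects, the marginal and profile log-densities of a log-ratio of strengths differ in slope by at most $(p-2)/4$.
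- **Dominance (Theorem 3).** For boxes with a separate interval for each object, the dominance criterion of [2] is coNP-hard to decide. Lower posterior probabilities of pairwise comparisons are also hard to approximate.

Section 2 presents the model and the properties we need. Section 3 contains the three theorems and their consequences for robust inference. Section 4 gives examples showing that the constants of Theorems 1 and 2 are optimal, and Section 5 concludes.

## 2 The robust PL model

### 2.1 The Plackett–Luce model

Consider $p\ge2$ objects with strengths $\lambda\in(0,\infty)^p$. A race ranks a subset of them, completely or down to a given position. It is read as a sequence of choices, in each of which a winner is taken from the *risk set* of objects not yet placed.

Let $\mathcal S$ list all risk sets in the data $X$, with repetitions, and let $w_k$ count the choices won by object $k$. With $\lambda(S)=\sum_{k\in S}\lambda_k$, the likelihood is

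$$P(X\mid\lambda)=\prod_{k=1}^p\lambda_k^{w_k}\prod_{S\in\mathcal S}\lambda(S)^{-1}\le1,\qquad \sum_kw_k=|\mathcal S|. \tag{1}$$

*Example 1.* The race $(B,D,C)$ contributes the risk sets $\{B,C,D\}$ and $\{C,D\}$, and one win each for $B$ and $D$.

### 2.2 Priors and MAP estimates

The strengths have independent Gamma priors with shapes $a_k>0$ and rates $b_k>0$. As in [2], the rates are fixed and $a$ ranges over a box $\mathcal A=\prod_k[\underline a_k,\overline a_k]$. Underlined and overlined posterior quantities denote infima and suprema over $\mathcal A$. Vector inequalities are coordinatewise, and $a+t$ adds $t$ to every shape.

With $\alpha_k=a_k+w_k$, the posterior density $\pi_a$ satisfies

$$\frac{\partial\log\pi_a}{\partial\lambda_k}=\frac{\alpha_k-1}{\lambda_k}-D_k(\lambda),\qquad D_k(\lambda)=b_k+\sum_{S\ni k}\frac1{\lambda(S)}. \tag{2}$$

Put $F_k(\lambda)=\lambda_kD_k(\lambda)$ and $\theta_k=\log\lambda_k$. The function $\log\pi_a$ is strictly concave in $\theta$. If all $a_k>1$, it tends to $-\infty$ at infinity, by the bound in (1). There is then a unique MAP estimate $\hat\lambda(a)$, smooth in $a$ and characterised by

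$$F_k(\hat\lambda(a))=\alpha_k-1,\qquad k=1,\dots,p. \tag{3}$$

It is the fixed point of the iteration $\lambda_k\leftarrow(\alpha_k-1)/D_k(\lambda)$ used in [2, 5].

Summing (3) gives $\sum_kb_k\hat\lambda_k=\sum_k(a_k-1)$. Thus the prior alone determines the scale, and no MAP estimate exists when $\sum_k(a_k-1)\le0$.

Rankings depend only on ratios, so we also integrate out the scale. With $A=\sum_ka_k$, this gives

$$\ell_a(\theta)=\sum_k\alpha_k\theta_k-\sum_{S\in\mathcal S}\log\lambda(S)-A\log\sum_kb_k\lambda_k. \tag{4}$$

When $\theta_j$ is set to zero, $e^{\ell_a}$ is proportional to the posterior density of the log-ratios $\log(\lambda_k/\lambda_j)$. We have $\partial\ell_a/\partial\theta_k=\alpha_k-\lambda_k\widetilde D_k(\lambda)$, where $\widetilde D_k$ is $D_k$ with $b_k$ replaced by $Ab_k/\sum_lb_l\lambda_l$.

The function $\ell_a$ has bounded gradient and is *shift-invariant*: adding a constant to all coordinates leaves it unchanged. Its Hessian has positive off-diagonal entries and zero row sums, so it is negative definite on every proper subset of coordinates. Finally, writing $\operatorname{osc}\theta=\max_k\theta_k-\min_k\theta_k$, (1) gives

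$$\ell_a(\theta)\le C-(\min_ka_k)\operatorname{osc}\theta.$$

These facts justify the maximisations, differentiations and integrations by parts applied to $\ell_a$ below.

### 2.3 Structure of the posterior

Our arguments rest on two concavity properties, one in the strengths and one in their reciprocals.

**Lemma 1 (Double concavity).** *The function $D_k$ is positive and nonincreasing. Moreover:*

1. *$1/D_k$ is concave in $\lambda$, and hence $D_k$ is convex in $\lambda$;*
2. *$D_k$ is concave in $(1/\lambda_1,\dots,1/\lambda_p)$.*

*The same holds for $\widetilde D_k$.*

*Proof.* The function $H(x)=(\sum_r1/x_r)^{-1}$ is concave and increasing on the positive orthant. Now $1/D_k$ is $H$ applied to affine functions of $\lambda$. Also, each nonconstant term of $D_k$ is $H$ applied to positive multiples of some of the $1/\lambda_l$. Both remarks apply to $\widetilde D_k$. ∎

The next lemma is the usual comparison argument for monotone subhomogeneous maps; see for instance [22].

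**Lemma 2 (Comparison).** *Partition the objects into $I$ and $J$. Let $x,y$ be positive vectors that agree on $I$. If $x_kD_k(x)\le y_kD_k(y)$ for all $k\in J$, then $x\le y$. The same holds for $\widetilde D$ if $I\ne\emptyset$.*

*Proof.* Suppose that $t=\max_{k\in J}x_k/y_k>1$, and let $k$ attain this maximum. Let $y'$ be $y$ with its coordinates in $J$ multiplied by $t$, so that $x\le y'$. From $y$ to $y'$, each term of $D_k$ is divided by at most $t$, and the prior term by strictly less. Hence

$$x_kD_k(x)\ge ty_kD_k(y')>y_kD_k(y),$$

a contradiction. The argument for $\widetilde D$ is identical. ∎

Recall that a positive function is MTP$_2$ if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. For smooth $f$, this means that the mixed second derivatives of $\log f$ are nonnegative. Both $\pi_a$ and $e^{\ell_a}$ are MTP$_2$. We use two facts from [12]:

- integrating out coordinates preserves the MTP$_2$ property;
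- under an MTP$_2$ density, nondecreasing functions have nonnegative covariance.

## 3 Parameter Estimation

### 3.1 Posterior bounds for the strengths

Partition the objects into a set $I$ of interest and a set $J$ to be eliminated. Define the marginal posterior and the shifted profile posteriors by

$$\pi_I(\lambda_I)=\int\pi_a(\lambda)\,d\lambda_J,\qquad \Pi_I^t(\lambda_I)=\max_{\lambda_J}\ \pi_a(\lambda)\prod_{k\in J}\lambda_k^t.$$

Thus $\Pi_I^t$ increases the shapes in $J$ by $t$ before maximising. If $a_k+t>1$ on $J$, the argument for (3) shows that the maximiser is unique and smooth in $\lambda_I$. Moreover, $\Pi_I^t$ is integrable, since it is at most a constant times the prior density of $\lambda_I$.

**Theorem 1 (Bracketing of the posterior).** *For every dataset and every partition $(I,J)$, the following hold.*

1. *For any positive shapes, $\mathbb E_a[\lambda\mid X]\le\hat\lambda(a+2)$, and $\Pi_I^2/\pi_I$ is nondecreasing in each coordinate.*
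2. *If all $a_k>1$, then $\hat\lambda(a)\le\mathbb E_a[\lambda\mid X]$, and $\pi_I/\Pi_I^0$ is nondecreasing in each coordinate.*

*Proof.* Fix $\lambda_I$, allowing $I=\emptyset$, and let $\mathbb E$ denote posterior expectation given $\lambda_I$. Let $x^t\in(0,\infty)^p$ be the point attaining $\Pi_I^t(\lambda_I)$. It satisfies $F_k(x^t)=\alpha_k-1+t$ for $k\in J$.

For $i\in I$, the function $D_i$ is bounded by $b_i+|\mathcal S|/\lambda_i$. We may therefore differentiate under the integral, and the envelope theorem gives

$$\frac{\partial}{\partial\lambda_i}\log\frac{\Pi_I^t}{\pi_I}=\mathbb E D_i(\lambda)-D_i(x^t). \tag{5}$$

*Upper bounds.* Let $m=\mathbb E\lambda$. For $k\in J$, integrating $\partial(\lambda_k^2\pi_a)/\partial\lambda_k$ yields

$$\mathbb E[\lambda_k^2D_k]=(\alpha_k+1)m_k.$$

By the Cauchy–Schwarz inequality, and then Jensen's inequality with Lemma 1(1),

$$m_k^2\le\mathbb E[\lambda_k^2D_k]\;\mathbb E[1/D_k]\le\frac{(\alpha_k+1)m_k}{D_k(m)}.$$

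Thus $F_k(m)\le\alpha_k+1=F_k(x^2)$, and Lemma 2 gives $m\le x^2$. For $I=\emptyset$, this is the bound on the mean. For $i\in I$, convexity and monotonicity give

$$\mathbb ED_i\ge D_i(m)\ge D_i(x^2),$$

so (5) is nonnegative at $t=2$.

*Lower bounds.* Let $h_k=1/\mathbb E[1/\lambda_k]$. This is positive because $a_k>1$ and the likelihood is bounded. For $k\in J$, integrating $\partial\pi_a/\partial\lambda_k$ and using Lemma 1(2) yields

$$\frac{\alpha_k-1}{h_k}=\mathbb ED_k\le D_k(h).$$

Thus $F_k(h)\ge\alpha_k-1=F_k(x^0)$, so that $x^0\le h\le m$. For $I=\emptyset$, this is the bound on the mean. For $i\in I$,

$$\mathbb ED_i\le D_i(h)\le D_i(x^0),$$

so (5) is nonpositive at $t=0$. ∎

The theorem turns MAP computations into statements about the full robust posterior.

**Corollary 1 (Imprecise expectations).** *Suppose that all $\underline a_k>1$.*

1. *For every $k$,*
$$\hat\lambda_k(\underline a)\le\underline{\mathbb E}[\lambda_k\mid X]\le\hat\lambda_k(\underline a+2),\qquad \hat\lambda_k(\overline a)\le\overline{\mathbb E}[\lambda_k\mid X]\le\hat\lambda_k(\overline a+2).$$
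2. *Let $g(\lambda_I)$ be bounded and nondecreasing. Then $\underline{\mathbb E}[g\mid X]$ lies between the means of $g$ under the normalised profiles $\Pi_I^0$ and $\Pi_I^2$ computed at $\underline a$. The same holds for $\overline{\mathbb E}[g\mid X]$ at $\overline a$.*
3. *Let $a\in\mathcal A$, and let $k_1,\dots,k_q$ be objects, possibly repeated. Write $a^{(r)}=a+e_{k_1}+\dots+e_{k_{r-1}}$, where the $e_k$ are the unit vectors. Then*
$$\prod_{r=1}^q\hat\lambda_{k_r}(a^{(r)})\le\mathbb E_a[\lambda_{k_1}\cdots\lambda_{k_q}\mid X]\le\prod_{r=1}^q\hat\lambda_{k_r}(a^{(r)}+2).$$

*Proof.* By Lemma 2, $\hat\lambda(a)$ is nondecreasing in $a$. This gives the first claim.

For the second, reweighting an MTP$_2$ density by a nondecreasing function cannot lower the mean of $g$, and reweighting by a nonincreasing one cannot raise it. Applied to $\pi_{a'}/\pi_a$ with $a'\ge a$, this shows that the extremes are attained at $\underline a$ and $\overline a$. Applied to $\Pi_I^t/\pi_I$, it gives the bounds.

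For the third, the moment equals $\prod_r\mathbb E_{a^{(r)}}[\lambda_{k_r}\mid X]$. ∎

In particular, the imprecise MAP interval $[\hat\lambda_k(\underline a),\hat\lambda_k(\overline a)]$ contains all posterior means once its upper shapes are increased by two. Taking $g$ to be an indicator bounds posterior quantiles by one-dimensional integrals.

The bounds on the means do not close as data accumulate, because the data never determine the scale. We therefore turn to ratios.

### 3.2 Posterior bounds for ratios of strengths

For a nonempty set $K$ of objects, define the marginal and profile log-densities

$$M_K(\theta_K)=\log\int e^{\ell_a(\theta)}\,d\theta_{K^c},\qquad Q_K(\theta_K)=\max_{\theta_{K^c}}\ell_a(\theta).$$

Both are smooth and shift-invariant. Call a function $\eta$ *$s$-Lipschitz* if $|\eta(\theta)-\eta(\theta')|\le s\operatorname{osc}(\theta-\theta')$ for all $\theta,\theta'$. The log-likelihood of one comparison is $1$-Lipschitz, which gives a natural unit.

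**Theorem 2 (A quarter of a comparison per object).** *For every dataset, all positive shapes and every nonempty $I$, the function $M_I-Q_I$ is $(p-|I|)/4$-Lipschitz.*

*Proof.* We replace integrals by maxima one at a time. Step 1 shows that double concavity survives maximisation. Step 2 bounds the error of one replacement. Step 3 shows that the remaining integrals do not amplify it.

*Step 1: concavity of profiles.* Let $x(\lambda_K)\in(0,\infty)^p$ be the strength vector attaining $Q_K$. Then

$$x_k\widetilde D_k(x)=\alpha_k\quad(k\notin K),\qquad \partial_lQ_K=\alpha_l-\lambda_l\widetilde D_l(x)\quad(l\in K), \tag{6}$$

where $\partial_l=\partial/\partial\theta_l$.

Let $y$ be a weighted arithmetic mean of two such maximisers. Lemma 1(1) gives $y_k\widetilde D_k(y)\le\alpha_k$ for $k\notin K$, so $y\le x(y_K)$ by Lemma 2. Hence each coordinate of $x$ is concave in $\lambda_K$. Being positive and concave on an orthant, it is also nondecreasing.

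If $y$ is instead a weighted harmonic mean, Lemma 1(2) gives $y_k\widetilde D_k(y)\ge\alpha_k$, so $y\ge x(y_K)$. Hence each $1/x_k$ is concave in the reciprocals of $\lambda_K$.

Composing with Lemma 1, we find that $\widetilde D_l(x(\lambda_K))$ is nonincreasing, convex in $\lambda_K$, and concave in the reciprocals of $\lambda_K$. By (6), $e^{Q_K}$ is therefore MTP$_2$.

For distinct $k,l\in K$, put

$$U_l(\xi)=\partial_lQ_K(\theta+\xi e_k)-\partial_lQ_K(\theta),\qquad c_l=U_l'(0)\ge0.$$

The function $U_l$ is concave in $e^\xi$ and convex in $e^{-\xi}$. Its two tangent inequalities at $\xi=0$ read

$$c_l(1-e^{-\xi})\le U_l(\xi)\le c_l(e^\xi-1),\qquad\xi\in\mathbb R. \tag{7}$$

*Step 2: eliminating one object.* Let $|K|\ge2$ and $k\in K$. We claim that

$$\eta=\log\int e^{Q_K}\,d\theta_k-Q_{K\setminus\{k\}}$$

is $1/4$-Lipschitz.

Fix the other coordinates, and take the base point $\theta$ in (7) to maximise $Q_K$ over $\theta_k$. Let $\xi$ have density proportional to $e^{Q_K(\theta+\xi e_k)}$. Then $\partial_l\eta=\mathbb EU_l(\xi)$. By shift invariance,

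$$\sum_{l\ne k}U_l(\xi)=-\partial_kQ_K(\theta+\xi e_k),\qquad \sum_{l\ne k}c_l=-\partial_k^2Q_K(\theta)>0.$$

The last inequality holds because the Hessian of $\ell_a$ is negative definite on $K^c\cup\{k\}$.

Split $K\setminus\{k\}$ into any two parts. Let $U,V$ be the sums of the $U_l$ over these parts, and let $c,c'$ be the corresponding sums of the $c_l$. By (7),

$$c'U\le cc'(e^\xi-1)\le ce^\xi V.$$

Equivalently, $U\le g\,(U+V)$, where $g(\xi)=ce^\xi/(c'+ce^\xi)$. Since $U+V$ is minus the derivative of the log-density of $\xi$, integration by parts gives

$$\mathbb EU\le\mathbb E[g\,(U+V)]=\mathbb Eg'=\mathbb E[g(1-g)]\le\tfrac14.$$

The coordinates of $\nabla\eta$ thus sum to zero, and the positive ones sum to at most $1/4$. Hence $|\nabla\eta\cdot d|\le\frac14\operatorname{osc}d$ for every direction $d$, which proves the claim.

*Step 3: propagation.* Let $\emptyset\ne I\subseteq K$, and let $\eta$ be any $s$-Lipschitz function of $\theta_K$. We claim that

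$$\theta_I\longmapsto\log\frac{\int e^{Q_K+\eta}\,d\theta_{K\setminus I}}{\int e^{Q_K}\,d\theta_{K\setminus I}}\quad\text{is }s\text{-Lipschitz}. \tag{8}$$

Take $\theta_I,\theta_I'$, and let $d=\operatorname{osc}(\theta_I'-\theta_I)$. After a shift, we may assume that $0\le\theta_I'-\theta_I\le d$.

We couple the two conditional laws under $e^{Q_K}$ by the Knothe–Rosenblatt construction. That is, we draw the remaining coordinates one at a time by conditional quantiles, using the same uniform variables for both laws. Every marginal of $e^{Q_K}$ involved is MTP$_2$ and shift-invariant. Each conditional quantile is therefore nondecreasing in the preceding coordinates, and increases by $d$ when they all do.

By induction, the completed vectors satisfy $0\le\theta_K'-\theta_K\le d$. Their values of $\eta$ differ by at most $sd$. The two conditional means of $e^\eta$ then differ by a factor of at most $e^{sd}$, which proves (8).

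*Step 4: summation.* Remove the objects outside $I$ one by one, giving sets $\{1,\dots,p\}=K_0\supset\dots\supset K_N=I$ with $N=p-|I|$. Put

$$H_r=\log\int e^{Q_{K_r}}\,d\theta_{K_r\setminus I}.$$

Then $H_0=M_I$ and $H_N=Q_I$. By Steps 2 and 3, each $H_{r-1}-H_r$ is $1/4$-Lipschitz. Adding these differences proves the theorem. ∎

### 3.3 Imprecise pairwise comparisons

Fix two objects $i\ne j$, and let $\psi=\log(\lambda_i/\lambda_j)$. Let $Q(\psi)$ be the profile $Q_{\{i,j\}}$ computed at the centre $a^0$ of the box. Let $\hat\psi$ be its maximiser, and let $R=-1/Q''(\hat\psi)$ be the usual Laplace variance of $\psi$. Put

$$\rho=\frac12\sum_k(\overline a_k-\underline a_k),\qquad s=\rho+\frac{p-2}4,\qquad G_r(x)=\frac{\int_x^\infty e^{Q(\psi)+r\psi}\,d\psi}{\int_{\mathbb R}e^{Q(\psi)+r\psi}\,d\psi}.$$

**Corollary 2 (Certified comparisons).** *For every dataset and every box of positive shapes,*

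$$G_{-s}(x)\le\underline P(\psi>x\mid X)\le\overline P(\psi>x\mid X)\le G_s(x),$$

*each outer bound holding whenever its denominator is finite. Moreover, for every $a\in\mathcal A$, the posterior law of $\psi$ is within total variation distance $(p+4\rho)\sqrt R$ of $N(\hat\psi,R)$.*

*Proof.* Each function $\theta_k-\log\sum_lb_l\lambda_l$ is $1$-Lipschitz, so $\ell_a-\ell_{a^0}$ is $\rho$-Lipschitz. Let $M$ be the posterior log-density of $\psi$ under $a$. Theorem 2 and (8) give

$$|M'-Q'|\le s.$$

Thus $e^M$ lies between $e^{Q-s\psi}$ and $e^{Q+s\psi}$ in likelihood ratio order, which proves the first claim.

For the second, note that $p+4\rho=2+4s$. We may assume $(2+4s)\sqrt R<1$, and hence $R(1+s)\le1/4$. Put $\xi=\psi-\hat\psi$ and $U=-RQ'(\psi)$. Inequality (7) gives $1-e^{-\xi}\le U\le e^\xi-1$. We have $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, and $e^x-1\le x/(1-x)$ for $0\le x<1$. Consequently,

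$$|U-\xi|\le\xi U,\qquad \xi U\ge\frac{\xi^2}{1+|\xi|}.$$

Let $\mu=\mathbb E|\xi|$. Since $\mathbb E[-\xi M']=1$, Jensen's inequality gives

$$\frac{\mu^2}{1+\mu}\le\mathbb E[\xi U]\le R(1+s\mu).$$

This forces $\mu\le1$, so $\mathbb E|U-\xi|\le R(1+s)$.

We finish with Stein's method [15, Theorem 3.3.1]. It bounds the total variation distance between a variable $Z$ and $N(0,1)$ by the supremum of $|\mathbb E[f'(Z)-Zf(Z)]|$ over absolutely continuous $f$ with $|f|\le\sqrt{\pi/2}$ and $|f'|\le2$. For $Z=\xi/\sqrt R$, integration by parts bounds this supremum by

$$\sqrt{\pi/2}\;\mathbb E\big|\sqrt R\,M'+Z\big|\le\sqrt{\pi/2}\,\Big(s\sqrt R+\frac{\mathbb E|U-\xi|}{\sqrt R}\Big)\le(2+4s)\sqrt R.\qquad∎$$

The data enter the Gaussian bound only through the Laplace variance of the pair being compared. The other objects may have raced once, or never.

It is natural to ask for exact answers instead of outer bounds. In [2, Eq. (17)], object $i$ dominates $j$ when

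$$\inf_{a\in\mathcal A}\big(\hat\lambda_i(a)-\hat\lambda_j(a)\big)>0. \tag{9}$$

Although each strength takes its extremes at the two corners $\underline a$ and $\overline a$, their difference is intractable. An analogous phenomenon is known for potential differences in gas networks [19].

**Theorem 3 (Hardness of exact dominance).** *Given the data, the rates and the box, deciding (9) is coNP-hard. For any fixed $\varepsilon\in(0,1/2)$, it is also NP-hard to distinguish $\underline P(\lambda_i>\lambda_j\mid X)\le\varepsilon$ from $\underline P(\lambda_i>\lambda_j\mid X)\ge1-\varepsilon$. Both statements hold with races of at most three objects, a common rate, and integer hyperparameters of polynomial magnitude.*

*Proof.* It is NP-complete to decide whether a graph with $m$ edges has a cut of size at least $c$ [8]. We may assume that $1\le c\le m$ and that no vertex is isolated.

*Construction.* Let $N\ge10$ be an even integer, $L=24m$ and $B=6NmL$. The objects are the vertices, together with $i$ and $j$. For each edge $uv$, record $2N$ races $(j,u,v)$, $N$ races $(i,u)$ and $N$ races $(i,v)$. All rates equal $B$, and

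$$a_j=B,\qquad a_i=B+N(c-\tfrac12),\qquad a_u\in[2,BL]\ \text{ for each vertex }u.$$

Call $\lambda$ *balanced* for $a$ if $|F_k(\lambda)-\alpha_k|<N/8$ for all $k$. The MAP estimate is balanced, by (3). Under the posterior, integration by parts in $\theta_k$ gives

$$\mathbb E(F_k-\alpha_k)^2=\mathbb E\,\frac{\partial F_k}{\partial\theta_k}\le\mathbb EF_k=\alpha_k.$$

By Chebyshev's inequality, a posterior draw is unbalanced with probability at most $64\sum_k\alpha_k/N^2=O(m^4/N)$. Choose $N=O(m^4/\varepsilon)$ so that this is at most $\varepsilon$ throughout the box.

Since $w_i=w_j$, every balanced vector satisfies

$$N(c-\tfrac34)<F_i-F_j<N(c-\tfrac14). \tag{10}$$

Fix the strengths of the vertices, and write $y_u=t/(t+\lambda_u)$ and $y_{uv}=t/(t+\lambda_u+\lambda_v)$. Then $F_i=f_i(\lambda_i)$ and $F_j=f_j(\lambda_j)$, for the increasing functions

$$f_i(t)=Bt+N\sum_{uv}(y_u+y_v),\qquad f_j(t)=Bt+2N\sum_{uv}y_{uv}.$$

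As $y_uy_v\le y_{uv}\le\min(y_u,y_v)$, we have

$$\sum_{uv}|y_u-y_v|\le\frac{f_i(t)-f_j(t)}N\le\sum_{uv}(y_u+y_v-2y_uy_v). \tag{11}$$

*No cut has size $c$ or more.* The right side of (11) is the expected size of a random cut, so it is at most $c-1$. If $\lambda_i\le\lambda_j$, then $F_i-F_j\le N(c-1)$, contrary to (10). So for every $a$, all balanced vectors have $\lambda_i>\lambda_j$. Hence (9) holds by compactness, and the lower probability is at least $1-\varepsilon$.

*Some cut has size at least $c$.* Set $a_u=2$ on one side and $a_v=BL$ on the other. For every object, $0\le F_k-B\lambda_k\le5Nm$ and $w_k\le2Nm$. A balanced vector therefore has

$$\lambda_u\le1/L,\qquad\lambda_v\ge L/2,\qquad 1/2\le\lambda_j\le2.$$

At $t=\lambda_j$, the left side of (11) is then at least $c(1-6/L)\ge c-1/4$. If $\lambda_i\ge\lambda_j$, we get $F_i-F_j\ge N(c-1/4)$, contrary to (10). So for this $a$, all balanced vectors have $\lambda_i<\lambda_j$. Hence (9) fails, and the lower probability is at most $\varepsilon$. ∎

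The reduction uses a separate interval for each object. It says nothing about the one-parameter family $a_1=\dots=a_p$ used in the NASCAR experiment of [2].

## 4 Illustration

We now show that the constants in Theorems 1 and 2 cannot be improved. All examples use paired comparisons only.

### 4.1 The two shifts

*The lower shift cannot be positive.* Let object 1 lose once to each of $n$ others. Take all rates equal to one, $a_1=q>1$, and all other shapes equal to two. Fix $t>0$.

Given $\lambda_1=x$, each other strength $y$ has density proportional to $y^2e^{-y}/(x+y)$. As $x\to0$, we have $\mathbb E[1/(x+y)]\to1$, while the maximiser with shift $t$ tends to $1+t$. For $I=\{1\}$, expression (5) thus tends to $nt/(1+t)>0$. Hence $\pi_I/\Pi_I^t$ is not nondecreasing.

The bound on the mean also fails. The marginal density of $\lambda_1$ is proportional to $x^{q-1}e^{-x}\varphi(x)^n$, where

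$$\varphi(x)=\int_0^\infty\frac{y^2e^{-y}}{x+y}\,dy$$

is decreasing and equals $1-x+o(x)$ near zero. Therefore $n\,\mathbb E_a[\lambda_1\mid X]\to q$ as $n\to\infty$. On the other hand, (3) gives $n\hat\lambda_1(a+t)\to(q-1+t)(1+t)$, which exceeds $q$ when $q\ge1/t$.

*The upper shift cannot be below two.* Let object 2 beat object 3 in $n$ races, lose to it in five, and lose once to object 1. Take $a_2=2$, $b_2=1/n$ and $I=\{1,3\}$. Fix $0\le t<2$.

At $\lambda_1=n$ and $\lambda_3=1/n$, the conditional density of $y=\lambda_2$ is proportional to

$$y^{-4}\Big(1+\frac1{ny}\Big)^{-n-5}e^{-y/n}\,\frac n{n+y}\ \longrightarrow\ y^{-4}e^{-1/y}.$$

For $n\ge5$, it is dominated by $y^{-4}(1+1/(5y))^{-5}$. The conditional mean therefore tends to $1/2$. By concavity in $\log y$, the maximiser with shift $t$ tends to $1/(4-t)$. For $i=1$, expression (5) multiplied by $n^2$ thus tends to $1/(4-t)-1/2<0$. Hence $\Pi_I^t/\pi_I$ is not nondecreasing.

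Finally, fix a large $n$, and let $a_1,a_3\to\infty$ with prior means $n$ and $1/n$. The posterior mean and the shifted MAP estimate of $\lambda_2$ converge to their conditional versions. Eventually $\mathbb E_a[\lambda_2\mid X]>\hat\lambda_2(a+t)$.

### 4.2 The quarter

Fix any priors and any set $I$ containing two objects $i$ and $j$. Let each $k\notin I$ lose $n$ times to $i$ and win $n$ times against $j$. With $\sigma(x)=1/(1+e^{-x})$, object $k$ contributes

$$n\log\sigma(\theta_i-\theta_k)+n\log\sigma(\theta_k-\theta_j)$$

to the log-likelihood. This is maximised at $\theta_k=(\theta_i+\theta_j)/2$, with second derivative $-n/(2\cosh^2(\psi/4))$, where $\psi=\theta_i-\theta_j$.

For fixed $\theta_I$, Laplace's method gives, as $n\to\infty$,

$$M_I-Q_I=C_n+(p-|I|)\log\cosh(\psi/4)+o(1),$$

where $C_n$ does not depend on $\theta_I$. The slope of the middle term tends to $(p-|I|)/4$ as $\psi\to\infty$. The constant of Theorem 2 is therefore optimal for every $p$, every Gamma prior and every $I$ with $|I|\ge2$.

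## 5 Conclusion

In the PL model with independent Gamma priors, maximisation gives guaranteed information about the full posterior. For shapes above one, a shift of two brackets the means and marginal laws of the strengths. For ratios and arbitrary shapes, each eliminated object costs at most a quarter of a comparison. This settles how far the expected estimates proposed in [2] can lie from MAP estimates, measured in prior shapes. Exact dominance over a general box, by contrast, cannot be decided in polynomial time unless P = NP.

The constants are optimal over all datasets, but they can be conservative for balanced designs. In particular, the Gaussian bound of Corollary 2 is informative only when $R$ is small compared with $(p+4\rho)^{-2}$. Bounds that adapt to the design would be a useful next step, as would an extension to mixtures of PL models.

## Bibliography

[1] Adam, L., Van Camp, A., Destercke, S., Quost, B.: Inferring from an imprecise Plackett–Luce model: application to label ranking. In: SUM 2020. LNCS, vol. 12322, pp. 98–112 (2020)

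[2] Basu, T., Destercke, S., Quost, B.: A robust Bayesian estimation approach for the imprecise Plackett–Luce model. In: Soft Methods in Probability and Statistics (2022)

[3] Berger, J.O., Liseo, B., Wolpert, R.L.: Integrated likelihood methods for eliminating nuisance parameters. Statistical Science **14**(1), 1–28 (1999)

[4] Bradley, R.A., Terry, M.E.: Rank analysis of incomplete block designs: I. The method of paired comparisons. Biometrika **39**, 324–345 (1952)

[5] Caron, F., Doucet, A.: Efficient Bayesian inference for generalized Bradley–Terry models. Journal of Computational and Graphical Statistics **21**(1), 174–196 (2012)

[6] Darroch, J.N.: On the distribution of the number of successes in independent trials. Annals of Mathematical Statistics **35**, 1317–1321 (1964)

[7] Fang, S., Han, R., Luo, Y., Xu, Y.: Recent advances in the Bradley–Terry model: theory, algorithms, and applications. arXiv:2601.14727 (2026)

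[8] Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theoretical Computer Science **1**, 237–267 (1976)

[9] Guiver, J., Snelson, E.: Bayesian inference for Plackett–Luce ranking models. In: ICML 2009, pp. 377–384 (2009)

[10] Han, R., Luo, Y., Xu, Y.: Bradley–Terry model under general comparison graphs. arXiv:2610.06237 (2026)

[11] Hunter, D.R.: MM algorithms for generalized Bradley–Terry models. Annals of Statistics **32**(1), 384–406 (2004)

[12] Karlin, S., Rinott, Y.: Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. Journal of Multivariate Analysis **10**, 467–498 (1980)

[13] Katsevich, A.: Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899 (2023)

[14] Luce, R.D.: Individual Choice Behavior: A Theoretical Analysis. Wiley (1959)

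[15] Nourdin, I., Peccati, G.: Normal Approximations with Malliavin Calculus: From Stein's Method to Universality. Cambridge University Press (2012)

[16] Plackett, R.L.: The analysis of permutations. Journal of the Royal Statistical Society, Series C **24**(2), 193–202 (1975)

[17] Spokoiny, V.: Dimension free nonasymptotic bounds on the accuracy of high-dimensional Laplace approximation. SIAM/ASA Journal on Uncertainty Quantification **11** (2023)

[18] Tang, Y., Reid, N.: Laplace and saddlepoint approximations in high dimensions. Bernoulli **31** (2025)

[19] Thürauf, J.: Deciding the feasibility of a booking in the European gas market is coNP-hard. Annals of Operations Research **318** (2022)

[20] Tierney, L., Kadane, J.B.: Accurate approximations for posterior moments and marginal densities. Journal of the American Statistical Association **81**, 82–86 (1986)

[21] Yang, Y., Ma, C.: Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030 (2026)

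[22] Yates, R.D.: A framework for uplink power control in cellular radio systems. IEEE Journal on Selected Areas in Communications **13**(7), 1341–1347 (1995)
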